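# Regretless policies with a constant competitive ratio for the relief distribution problem with trucks and drones

Claude

*Autonomous unpublished manuscript*

## Abstract

In the relief distribution problem of Neugebauer, Otto and Schmidt, $m$ trucks must supply an initially unknown set of damaged villages. They are supported by $n$ surveillance drones of relative speed $\alpha$. A policy is *regretless* if it never finishes later than an optimal operation without drones. The competitive ratio known for regretless policies is $1+\alpha\lceil n/m\rceil$, which is unbounded.

We give a regretless policy with competitive ratio at most $\min\{4,1+\alpha\lceil n/m\rceil\}$ for all fleets and speeds. For a fixed fleet and $\alpha\to\infty$, we show that the best ratio of a regretless policy tends to exactly $2$ if $n\ge m$, and to exactly $5/2$ if $n<m\le 2n$. For $n=m$ and $\alpha>2$, it lies between $\min\{\alpha,2+1/\alpha\}$ and $2+2/\alpha$. In this last range, no policy is optimal for both the competitive ratio and the drone impact, which answers an open question of the same authors in the negative. Throughout, policies are deterministic, running time is unrestricted, and vehicles may turn around on an edge.

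## 1 Introduction

After a disaster, relief teams usually know where the villages are, but not which of them need help. Surveillance drones can find this out quickly. A dispatcher who plans around the drones takes a risk, however. If the damage is widespread, it may have been better to send the trucks on their full tours at once.

Neugebauer, Otto and Schmidt [1] model this situation as the *relief distribution problem (RDP)*. Every village must be inspected by a truck or a drone, every damaged village must be visited by a truck, and the last vehicle should return as early as possible. For a fleet of $m$ trucks and $n$ drones of speed $\alpha$, a policy ALG is evaluated by its *competitive ratio* and by its *worst-case* and *best-case drone-impact ratios*,

$$\sigma(\mathrm{ALG})=\sup_I\frac{\mathrm{ALG}(I)}{\mathrm{OPT}(I^*)},\qquad \bar\omega(\mathrm{ALG})=\sup_I\frac{\mathrm{ALG}(I)}{B(I)},\qquad \underline\omega(\mathrm{ALG})=\inf_I\frac{\mathrm{ALG}(I)}{B(I)}.$$

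Here $\mathrm{OPT}(I^*)$ is the optimal makespan under full information, and $B(I)$ is the optimal makespan for visiting all villages by trucks alone. A policy is *regretless* if $\bar\omega=1$.

Two policies are analyzed in [1]. OPTIMISTIC is $2$-competitive, but it can take almost twice as long as the trucks alone. REGRETLESS is regretless, but its competitive ratio can be arbitrarily large. The authors ask whether one policy can be best possible for all three ratios.

Our main finding is that regretlessness costs only a constant factor, but is not free. We make three contributions.

- We design a regretless policy, SAFEGUARD, that is $4$-competitive for every fleet and speed. It retains the guarantees proved in [1] for REGRETLESS.
- We prove lower bounds for all deterministic regretless policies. Whenever $m\le 2n$, they match the ratio of SAFEGUARD in the limit $\alpha\to\infty$. The limit jumps from $2$ to $5/2$ as soon as trucks outnumber drones.
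- For $n=m$, we show that the three optimal ratios are incompatible for every $\alpha>2$ and compatible for every $\alpha\le1$.

Section 2 reviews related work and Section 3 states the problem. Section 4 presents the results, Section 5 proves them, and Section 6 concludes.

## 2 Literature review

Competitive analysis of routing with requests released over time goes back to Ausiello et al. [2] and Ascheuer et al. [3]. Returning to the depot in order to replan, which we use repeatedly, already appears in [2]. Bampis et al. [4] assume that request locations are known in advance. In these models, the vehicle does not control when information arrives.

Otto et al. [5] and Nguyen and Akella [6] study a ground vehicle and a drone that discover road damage. In [6], the ground vehicle inspects a prefix of a path while the drone inspects a suffix. The uncertainty in both papers concerns edges, whereas in RDP it concerns demand.

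The closest work, and to our knowledge the only earlier work on RDP, is [1]. It proves $\sigma(\text{OPTIMISTIC})=\min\{2,1+\alpha\lceil n/m\rceil\}$ and shows that this is optimal when $1/\alpha$ is an integer. It also proves $\sigma(\text{REGRETLESS})\le1+\alpha\lceil n/m\rceil$, with equality, for example, when $\alpha$ is an integer and $m=n\ge\alpha$. From REGRETLESS we take the idea of starting the trucks on optimal truck-only tours while drones inspect these tours from the other end.

Two further ideas come from elsewhere. Splitting a tour among several vehicles is due to Frederickson et al. [7]. Departing from a baseline only as far as an accumulated budget permits is the principle of conservative bandits [8]. In our setting, the drones earn the budget, and the trucks spend it by driving backwards.

## 3 The relief distribution problem (RDP)

### 3.1 Full information and uncertain damage

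The road network is a connected undirected graph with positive edge lengths and shortest-path distance $d$. Its nodes are a depot $v_0$ and a nonempty set $C$ of villages. A subset $D\subseteq C$ is damaged. There are $m\ge1$ trucks of speed $1$ and $n\ge1$ drones of speed $\alpha>0$; these numbers are written $k^{\mathrm t}$ and $k^{\mathrm d}$ in [1].

All vehicles move along edges and start and finish at $v_0$. Each village must be visited by some vehicle, and each village in $D$ by a truck. We write $\mathrm{OPT}=\mathrm{OPT}(I^*)$ for the minimum makespan when $D$ is known.

An online policy knows everything except $D$. The first visit to a village *inspects* it and reveals its status to all vehicles. The three ratios are taken over all networks and sets $D$, for fixed $\alpha,m,n$.

### 3.2 Discussion of assumptions

As in [1], policies are deterministic and may solve NP-hard routing problems exactly. Communication and unloading are instantaneous, and capacity and range are unlimited.

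In [1], a vehicle may wait or move from its current location along an edge towards a node. We take this to include turning around in the interior of an edge. Our policy uses this possibility, whereas the two policies of [1] do not need it. Our lower bounds hold with or without it.

## 4 Overview of main results

Under SAFEGUARD, trucks normally set out on optimal truck-only tours. They turn back once the drones have certified that the truck-only makespan can still be met, whatever the remaining damage. Throughout the paper, $g=\lceil m/n\rceil$.

**Theorem 1.** *For all $\alpha,m,n$, SAFEGUARD satisfies $\bar\omega=1$ and $\underline\omega\le 1/(1+\alpha n/m)$. Its competitive ratio is at most*

- *(a) $\min\{4,\,1+\alpha\lceil n/m\rceil\}$ in all cases;*
- *(b) $3-\frac1g+\frac{2g+2}{\alpha-1}$ if $n<m$ and $\alpha>1$;*
- *(c) $2+\frac{15}{\alpha}$ if $n\ge m$;*
- *(d) $2+\frac2\alpha$ if $n=m$, or if $m$ divides $n$ and $\alpha\ge4$.*

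**Theorem 2.** *Every regretless policy has competitive ratio at least*

- *(a) $2$ if $n\ge m$ and $\alpha>2$;*
- *(b) $\min\{\alpha,\,2+\frac1\alpha\}$ if $n=m$ and $\alpha>2$;*
- *(c) $\frac52$ if $n<m\le2n$ and $\alpha\ge5$;*
- *(d) $\frac52-\frac{3(m+1)}{2\alpha}$ if $n<m$ and $\alpha\ge m+6$.*

*These bounds hold already on planar networks.*

Table 1 summarizes the consequences for fast drones.

| Fleet | Upper bound in [1] | New upper bound | New lower bound | Limit as $\alpha\to\infty$ |
|---|---|---|---|---|
| $n>m$ | $1+\alpha\lceil n/m\rceil$ | $2+\frac{15}{\alpha}$ | $2$ | $2$ |
| $n=m$ | $1+\alpha$ | $2+\frac2\alpha$ | $2+\frac1\alpha$ | $2$ |
| $n<m\le 2n$ | $1+\alpha$ | $\frac52+\frac6{\alpha-1}$ | $\frac52$ | $\frac52$ |
| $m>2n$ | $1+\alpha$ | $3-\frac1g+\frac{2g+2}{\alpha-1}$ | $\frac52-\frac{3(m+1)}{2\alpha}$ | open |

*Table 1: The best competitive ratio of a regretless policy, for $\alpha\ge5$ (last row: $\alpha\ge m+6$). The upper bound $4$ also holds in every row.*

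The last theorem concerns the question asked in [1].

**Theorem 3.**

- *(a) If $n=m$ and $\alpha>2$, no policy minimizes both $\sigma$ and $\bar\omega$.*
- *(b) If $m$ divides $n$ and $\alpha n\le m$, then SAFEGUARD minimizes $\sigma$, $\bar\omega$ and $\underline\omega$ simultaneously, and $\sigma=1+\alpha n/m$.*

The optimal values in part (b) follow from [1] when $1/\alpha$ is an integer. What is new there is the lower bound for the remaining speeds.

## 5 Drone-impact and competitive ratio analysis

We collect basic relations in Section 5.1 and define the policy in Section 5.2. Sections 5.3 and 5.4 treat the drone-impact ratios, and Section 5.5 treats the competitive ratio.

### 5.1 Notation and basics

Let $\mathrm{TSP}_{a,b}(W)$ be the minimum makespan of closed tours from $v_0$ in which $a$ trucks and $b$ drones visit $W\subseteq C$. The function $T(W)=\mathrm{TSP}_{m,0}(W)$ is monotone and subadditive. Put

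$$A=\mathrm{TSP}_{m,n}(C),\quad B=T(C),\quad Z=\mathrm{TSP}_{0,n}(C),\quad r=\max_{v\in C}d(v_0,v),\quad \Delta=T(D).$$

All of these except $\Delta$ are known in advance. Apart from the bounds on $r$, the following relations are from [1].

**Lemma 1.** *We have $\mathrm{OPT}\ge\max\{A,\Delta\}$ and*

$$A\le B\le(1+\alpha\lceil n/m\rceil)A,\qquad Z\le(1+g/\alpha)A,\qquad Z\le gB/\alpha,\qquad r\le\alpha Z/2.$$

*If $\alpha\ge1$, then also $r\le\alpha A/2$.*

*Proof.* Every feasible solution visits $C$, and its trucks visit $D$. Drones may stay idle, so $A\le B$. The upper bounds on $B$ and $Z$ follow by distributing the tours of one vehicle type evenly among the vehicles of the other type. Finally, some vehicle must reach the farthest village and return. ∎

Fix optimal truck-only tours $\gamma_1,\dots,\gamma_m:[0,B]\to G$, called the *baseline*. Each is traversed at unit speed and then stays at the depot. A truck at $\gamma_i(p)$ can *retrace* its tour and reach the depot within time $p$.

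Two procedures below rescale lengths and times, and then call a village *near* if its distance from $v_0$ is at most $1$, and *far* otherwise. They share the following step.

**Provisional delivery.** Suppose that at time $\tau$ all trucks are at the depot and all near villages are inspected. Suppose that all villages are inspected by time $F\ge\tau$. At time $\tau$, the trucks start optimal tours for the near damaged villages. If at time $F$ a far village is known to be damaged, they undo their movements since $\tau$ and then drive optimal tours for $D$.

**Lemma 2.** *If no far village is damaged, provisional delivery returns the trucks by time $\tau+\Delta$. Otherwise $\Delta>2$, and they return by time $2F-\tau+\Delta$.*

*Proof.* Undoing the movements takes at most $F-\tau$. A tour through a far village is longer than $2$. ∎

### 5.2 The RDP policy SAFEGUARD

The policy is assembled from four procedures. We define each of them and bound its makespan.

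#### 5.2.1 RECALL: arbitrary fleets

Fix a solution attaining $A$. The drones fly their tours in this solution, while the trucks follow the baseline. Let $K$ be the set of damaged villages on the drone tours, which is known at time $A$.

If $3A+T(K)\le B$, the trucks turn at time $A$ and retrace. They then drive the truck tours of the fixed solution, followed by optimal tours for $K$. Otherwise, they complete the baseline.

**Lemma 3.** *RECALL finishes by time $\min\{B,\,4\,\mathrm{OPT}\}$.*

*Proof.* In both cases it finishes by $\min\{B,3A+T(K)\}$, and $A,T(K)\le\mathrm{OPT}$. ∎

#### 5.2.2 SWEEP: fewer drones than trucks

Let $n<m$ and $\alpha\ge g$, so that $\alpha\ge2$ and $Z\le B$. The drones fly tours attaining $Z$, and the trucks follow the baseline. Let $W_u$ be the set of villages that no drone has found intact by time $u$.

At the first time $u\in[Z/2,Z]$ with

$$2u+T(W_u)\le B, \tag{1}$$

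the trucks turn and retrace. At time $2u\ge Z$ they know $D$, and they start optimal tours for it. If (1) never holds, they complete the baseline. The first time is well defined because $T(W_u)$ is right-continuous.

**Lemma 4.** *If $n<m$ and $\alpha\ge g$, SWEEP finishes by time $\min\{B,\,(3-\frac1g+\frac{2g+2}{\alpha-1})\mathrm{OPT}\}$.*

*Proof.* The bound $B$ follows from (1), since $D\subseteq W_u$.

At time $u$, each drone has a path of length at most $\alpha(Z-u)$ left, and this path ends at the depot. Distinct trucks could traverse these paths out and back. Hence $T(W_u)\le2\alpha(Z-u)+\Delta$.

Define $u^*$ by $2u^*+2\alpha(Z-u^*)+\Delta=B$. If $u^*\le Z$, then (1) holds at time $\max\{Z/2,u^*\}$. If $u^*>Z$, then $B<2u^*+\Delta$. In both cases, the makespan is at most $\max\{Z,2u^*\}+\Delta$. By Lemma 1,

$$2u^*=\frac{2\alpha Z-B+\Delta}{\alpha-1}\le\frac{(2-\frac1g)(\alpha+g)+1}{\alpha-1}\,\mathrm{OPT}\le\Big(2-\frac1g+\frac{2g+2}{\alpha-1}\Big)\mathrm{OPT}.$$

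The right-hand side also bounds $Z$, because $Z\le(1+g/\alpha)\mathrm{OPT}$. Adding $\Delta\le\mathrm{OPT}$ completes the proof. ∎

#### 5.2.3 RETREAT: a team of drones for each truck

Let $n\ge m$ and $q=\lfloor n/m\rfloor$. Assume that $\alpha\ge4$, or that $q=1$ and $\alpha\ge2$. The procedure RETREAT$(X)$ takes a number $X$ with

$$B\le(1+\alpha q)X\qquad\text{and}\qquad r\le\alpha X/2. \tag{2}$$

Rescale so that $X=1$, and put $\beta=2+2/\alpha$. If $B\le\beta$, the trucks simply drive the baseline. For the rest of the description, assume $B>\beta$.

**Drone routes.** Each tour $\gamma_i$ receives one *lead drone* and $q-1$ *helpers*. Let $L=\min\{B,\,3\alpha/2+2\}$. The lead drone visits the villages on $\gamma_i([B-L,B])$ in reverse order and returns by a shortest path. Thus a village $\gamma_i(s)$ with $s\ge B-L$ is inspected by time $(B-s)/\alpha$.

If $B>\alpha+1$, split $[0,B-\alpha-1]$ into $q-1$ intervals of length at most $\alpha$, one for each helper. Let $u_1,\dots,u_k$ be the villages that $\gamma_i$ meets in a helper's interval, in order. If none is near, the helper visits them in order and returns. Otherwise, let $u_j$ be the first near one. The helper flies

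$$v_0,\ u_j,u_{j+1},\dots,u_k,\ v_0,\ u_j,u_{j-1},\dots,u_1,\ v_0.$$

Let $F$ be the first time at which all villages have been inspected.

**Lemma 5.** *All near villages are inspected by time $1+1/\alpha$, and all drones return by time $\beta$. Moreover, $F\le L/\alpha\le3/2+2/\alpha$.*

*Proof.* The lead drone inspects the last $\min\{B,\alpha+1\}$ units of its tour by time $1+1/\alpha$. A helper inspects its near villages within flight distance $1+\alpha$. It inspects all its villages within flight distance $2+\alpha+r\le3\alpha/2+2$. Hence $F\le3/2+2/\alpha$. If $L=B$, the lead drones alone give $F\le L/\alpha$. Each drone reaches its last village by time $3/2+2/\alpha$ and needs at most $r/\alpha\le1/2$ to return. ∎

**Truck routes.** For $u\le F$, let $K_u$ be the set of damaged villages on $\bigcup_i\gamma_i((B-\alpha u,B])$. This set is known at time $u$. Define the *budget* $b$, the *lag* $\ell$ and the *position* $p$ by

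$$b(t)=\max\Big\{0,\ \max_{0\le u\le t}\big(\alpha u-\tfrac\alpha2-T(K_u)\big)\Big\},$$

$$\ell(t)=\min\Big\{t,\ \min_{0\le u\le t}\big(b(u)+2(t-u)\big)\Big\},\qquad p(t)=t-\ell(t).$$

The function $T(K_u)$ is a nondecreasing, left-continuous step function. Hence the maximum is attained, and $b$ is continuous and nondecreasing. Consequently, $\ell$ is nondecreasing and $2$-Lipschitz, with $0\le\ell(t)\le\min\{t,b(t)\}$. So $p$ is $1$-Lipschitz and $0\le p(t)\le t$.

In the *first stage*, truck $i$ is at $\gamma_i(p(t))$ at time $t$. This stage ends in one of two ways.

- At the first time $\tau\in[1+2/\alpha,F)$ with $p(\tau)=0$ and $b(\tau)\ge\beta$, the trucks begin provisional delivery.
- If there is no such time, then at time $F$ the trucks take a fastest way to serve the remaining damaged villages and return.

The next lemma shows that the budget is really available.

**Lemma 6.** *At any time $t$ of the first stage, the trucks could serve all remaining damaged villages and return by time $B+\ell(t)-b(t)\le B$. If $p(t)=0$, then $\Delta\le B-b(t)$.*

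*Proof.* The function $p(t)+\alpha t$ is continuous and strictly increasing. If it reaches $B$, the trucks and lead drones have inspected everything. So $p(t)+\alpha t\le B$ throughout the first stage.

We also have $p(t)\le\alpha/2$. If $\alpha\ge4$, this follows from $p(t)\le F\le2$. If $q=1$, then $(1+\alpha)p(t)\le p(t)+\alpha t\le B\le1+\alpha$, so $p(t)\le1\le\alpha/2$.

If $b(t)=0$, then $\ell(t)=0$ and the trucks can complete the baseline. Otherwise, $b(t)=\alpha u-\alpha/2-T(K_u)$ for some $u\le t$, and $p(t)\le B-\alpha u$. Truck $i$ has already visited $\gamma_i([0,p(t)])$. Let it visit the villages on $\gamma_i([p(t),B-\alpha u])$ and return from the last one by a shortest path. If there are no such villages, let it retrace. Either way, this takes at most $B-\alpha u-p(t)+\alpha/2$.

The trucks then drive optimal tours for $K_u$. They have served all of $D$ and returned by time

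$$t+B-\alpha u-p(t)+\tfrac\alpha2+T(K_u)=B+\ell(t)-b(t).$$

If $p(t)=0$, then $\ell(t)=t$, and these routes start at the depot and visit all of $D$. They last at most $B-b(t)$, which gives the second claim. ∎

**Lemma 7.** *Let $n\ge m$, and let $\alpha\ge4$, or $q=1$ and $\alpha\ge2$. If $X$ satisfies (2), then RETREAT$(X)$ finishes by time $\min\{B,\,(2+\frac2\alpha)\max\{X,\Delta\}\}$.*

*Proof.* Let $X=1$. The case $B\le\beta$ is immediate, so assume $B>\beta$. By Lemma 5, only the trucks need attention.

*The bound $B$.* Without provisional delivery, apply Lemma 6 at time $F$. With provisional delivery, we have

$$\tau\le2F-\tau\le(3+4/\alpha)-(1+2/\alpha)=\beta.$$

The trucks therefore return by $\beta+\Delta$. Lemma 6 gives $\Delta\le B-b(\tau)\le B-\beta$.

*The second bound.* Put $x=\max\{1,\Delta\}$ and $t_0=1/2+x/\alpha$. Since $T(K_u)\le x$ and $\alpha\ge2$,

$$b(u)\ge\max\{0,\alpha(u-t_0)\}\ge2(u-t_0).$$

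Hence $\ell(t)\ge\min\{t,2(t-t_0)\}$, that is,

$$t+p(t)\le\max\{t,2t_0\}. \tag{3}$$

We claim that the first stage ends by time $2t_0\ge1+2/\alpha$. If $q=1$, this holds because $F\le B/\alpha\le1+1/\alpha$. Otherwise $\alpha\ge4$, and we may assume $F>2t_0$. Then $p(2t_0)=0$ by (3), and $b(2t_0)\ge\alpha t_0=\alpha/2+x\ge3>\beta$. So provisional delivery has begun by time $2t_0$, which proves the claim.

Note that $2t_0+x=1+(1+2/\alpha)x\le\beta x$. There are three cases.

- Without provisional delivery, the trucks could retrace at time $F$ and then serve $D$. By (3), they finish by $F+p(F)+\Delta\le2t_0+x$.
- With provisional delivery and no far damage, they finish by $\tau+\Delta\le2t_0+x$.
- With provisional delivery and far damage, they finish by $\beta+\Delta\le\beta\Delta$, since $\beta,\Delta\ge2$. ∎

#### 5.2.4 PAIR: at least as many drones as trucks

RETREAT leaves $s=n-qm$ drones idle, and (2) may then force $X$ to be much larger than $A$. PAIR removes this loss. Let $n\ge m$ and $\alpha\ge4$.

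If $B<(\alpha q+5)Z$, run RETREAT$(X)$ with $X=\frac{\alpha q+5}{\alpha q+1}Z$.

Otherwise, rescale so that $Z=1$. Take $n$ drone tours attaining $Z$, and parametrize each by length on $[0,\alpha]$, staying at the depot after its end. The *midpoint* of a tour is the point with parameter $\alpha/2$. It splits the tour into two halves, each leading from the depot to the midpoint.

Since $s<m\le qm$, we have $2s\le n$, so we can form $s$ disjoint pairs of tours. Name the tours of a pair $P$ and $P'$ so that the distances $h$ and $h'$ of their midpoints from the depot satisfy $h\le h'$. The two drones of the pair each fly one half of $P$ and return by a shortest path. They then do the same for $P'$. Unpaired drones fly their own tours.

The trucks follow the baseline until time $1/2$. Let $W$ be the set of villages not known to be intact at that time.

- If $T(W)\le B-2$, the trucks retrace. They then perform provisional delivery with $\tau=1+1/\alpha$ and $F=3/2$.
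- Otherwise, they follow the baseline until time $3/2$. They then take a fastest way to serve the remaining damaged villages and return.

**Lemma 8.** *If $n\ge m$ and $\alpha\ge4$, PAIR is well defined and finishes by time $\min\{B,\,(2+\frac{15}\alpha)\mathrm{OPT}\}$.*

*Proof.* Here $g=1$, so $Z\le(1+1/\alpha)A$. Suppose first that RETREAT is called. Then $X$ satisfies (2), and $X\le\frac{\alpha+5}{\alpha+1}Z\le(1+5/\alpha)A$. The claim follows from Lemma 7, because $(2+2/\alpha)(1+5/\alpha)\le2+15/\alpha$.

Now let $Z=1$ and $B\ge\alpha q+5$. A paired drone starts on $P'$ after flying at most $\alpha/2+h$. A near village on $P'$ is at distance at least $h'-1$ from the midpoint of $P'$. It is therefore reached after a total flight of at most

$$(\alpha/2+h)+(\alpha/2-h'+1)\le\alpha+1.$$

Since $h,h'\le\alpha/2$, all villages are inspected by time $3/2$, and all drones return by time $2\le B$. So the procedure is well defined.

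Suppose that $T(W)\le B-2$. The trucks reach the depot by time $1$. By Lemma 2, they finish by $2+\Delta\le2+T(W)\le B$. More precisely, they finish by $1+1/\alpha+\Delta$ if no far village is damaged, and by $2+\Delta\le2\Delta$ otherwise.

Suppose that $T(W)>B-2$. At time $1/2$, all $s$ tours named $P$ have been inspected. The trucks could drive the other $qm$ tours in time $\alpha q$. Hence $\alpha q+\Delta\ge T(W)>\alpha q+3$, so $\Delta>3$. At time $3/2$, the trucks can either complete the baseline or retrace and serve $D$. They finish by $\min\{B,3+\Delta\}\le\min\{B,2\Delta\}$.

In both cases, the makespan is at most $B$ and at most

$$(2+\tfrac1\alpha)\max\{Z,\Delta\}\le(2+\tfrac1\alpha)(1+\tfrac1\alpha)\,\mathrm{OPT}\le(2+\tfrac{15}\alpha)\,\mathrm{OPT}.\qquad∎$$

#### 5.2.5 The combined policy

SAFEGUARD first checks whether some solution attaining $A$ satisfies $A+T(S)\le B$, where $S$ is the set of villages on its drone tours. If so, it runs OPTIMISTIC [1] with this solution: all vehicles perform their tours, and the trucks then drive optimal tours for $D\cap S$. The makespan is at most

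$$A+T(D\cap S)\le\min\{B,\,2\,\mathrm{OPT}\}. \tag{4}$$

Otherwise, it runs the applicable procedure with the smallest guarantee in Table 2. When $m$ divides $n$ and $\alpha\ge1$, the choice $X=A$ satisfies (2) by Lemma 1.

| Procedure | Applicable if | Guarantee |
|---|---|---|
| RECALL | always | $4$ |
| SWEEP | $n<m$ and $\alpha\ge g$ | $3-\frac1g+\frac{2g+2}{\alpha-1}$ |
| RETREAT$(A)$ | $n=m$ and $\alpha\ge2$; or $m$ divides $n$ and $\alpha\ge4$ | $2+\frac2\alpha$ |
| PAIR | $n\ge m$ and $\alpha\ge4$ | $2+\frac{15}\alpha$ |

*Table 2: The procedures of SAFEGUARD.*

### 5.3 Best-case drone-impact ratio analysis

**Lemma 9.** *We have $\underline\omega(\text{SAFEGUARD})\le1/(1+\alpha n/m)$. This is best possible if $m$ divides $n$.*

*Proof.* We use the star from [1] with $m^2$ leaves at distance $1$, with $mn$ leaves at distance $\alpha$, and with $D=\emptyset$. Visiting all leaves requires total length $2m(m+\alpha n)$. Hence $A\ge2m$ and $B\ge2m+2\alpha n$.

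Give each truck $m$ leaves of the first kind and each drone $m$ leaves of the second kind. This attains $A=2m$, with $T(S)=2\alpha n$. So SAFEGUARD runs OPTIMISTIC and finishes at time $2m$, which proves the bound.

Conversely, every policy needs time at least $A\ge B/(1+\alpha\lceil n/m\rceil)$. ∎

### 5.4 Worst-case drone-impact ratio analysis

**Lemma 10.** *We have $\bar\omega(\text{SAFEGUARD})=1$, which is best possible.*

*Proof.* By (4) and Lemmata 3, 4, 7 and 8, the makespan never exceeds $B$. If $D=C$, no policy finishes before $B$. ∎

### 5.5 Competitive ratio analysis

#### 5.5.1 Upper bounds on $\sigma(\text{SAFEGUARD})$

*Proof of Theorem 1.* Lemmata 9 and 10 give the drone-impact ratios. By (4) and Lemmata 3, 4, 7 and 8, SAFEGUARD meets every applicable guarantee in Table 2. Its makespan is also at most $B\le(1+\alpha\lceil n/m\rceil)\mathrm{OPT}$. This proves (a).

It also proves (b) for $\alpha\ge g$, (c) for $\alpha\ge4$, and (d) except when $n=m$ and $\alpha<2$. In the remaining cases of (b) and (c), the claimed bound exceeds $4$. In the remaining case of (d), it exceeds $1+\alpha$. These cases therefore follow from (a). ∎

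#### 5.5.2 Lower bounds for any regretless policy

Let $\alpha\ge1$ and $R>1$. A *ring network* consists of $m$ cycles of length $2R$, called rings, that share only the depot. The *height* of a point is its distance from the depot. Each ring has a *summit* at height $R$ and two *gates* at height $1/2$, one on each side. These are villages. A ring may have further villages at heights above $1/2$, and there may be additional edges between summits.

In a ring network, $B=2R$, and any two gates are at distance $1$.

Fix a regretless policy. A truck route of duration at most $2R$ contains at most one summit. If it contains one, the truck climbs one side of that ring at full speed from time $0$. Hence, when $D=C$, the $m$ trucks start on $m$ different rings.

No village is inspected before time $1/(2\alpha)$, so this start is the same for every $D$. Number the trucks so that truck $i$ starts on ring $i$. Call the side that it chooses the *front*, and the other side the *back*.

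From now on, **$D$ consists of the $m$ back gates**. We say that truck $i$ *climbs until $t$* if, on this instance, it moves up the front of ring $i$ at full speed throughout $[0,t]$.

**Lemma 11.** *Let $0\le t\le R$ and $0\le t_1\le1/2$.*

- *(i) If the summit of ring $i$ is not inspected before time $t$, then truck $i$ climbs until $t$.*
- *(ii) If all trucks climb until $t_1$ and some truck climbs until $t$, then the makespan is at least $\min\{2R,\,2t+1,\,2t_1+2\}$.*

*Proof.* (i) Add the summit to $D$. This does not change any movement up to time $t$. In the modified instance, some truck must climb ring $i$ at full speed from time $0$. By the common start, this is truck $i$, on the front.

(ii) The point at height $a$ on a front is at distance at least $\min\{a+\frac12,\,2R-a-\frac12\}$ from every back gate. If some truck serves two back gates, it therefore returns no earlier than

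$$t_1+(t_1+\tfrac12)+1+\tfrac12=2t_1+2.$$

Otherwise, every truck serves exactly one back gate. The truck that climbs until $t$ then returns no earlier than $\min\{2t+1,2R\}$. ∎

*Proof of Theorem 2.* All networks below are planar.

**(a)** Take $R=\alpha/2$, with no further villages or edges. Under full information, one drone flies each ring and one truck serves each back gate. So $\mathrm{OPT}\le1$. No summit is inspected before time $1/2$, and Lemma 11 with $t=t_1=1/2$ gives makespan at least $2$.

**(b)** We show that some truck must keep climbing even after the summits can have been inspected. Choose

$$\tfrac12<t<\min\Big\{\frac{\alpha+1}{2\alpha},\,\frac{\alpha}{\alpha+1}\Big\},\qquad \max\Big\{t,\,\frac{\alpha-1}2\Big\}<h<\alpha(1-t).$$

The conditions on $t$ ensure that such an $h$ exists. Note that $\alpha/4<h<\alpha/2$. Add to each ring of the network in (a) two villages at height $h$, called *shoulders*. As before, $\mathrm{OPT}\le1$, and all trucks climb until $1/2$.

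We claim that some truck climbs until $t$. By Lemma 11(i), we may assume that all summits are inspected before $t$.

By time $t$, no truck has reached height $h$, and each drone has flown at most $\alpha t<\alpha-h$. Visiting a summit together with a summit or shoulder of another ring requires distance at least $\alpha/2+2h>\alpha-h$. Since $n=m$, each drone has therefore visited exactly one summit, and no shoulder of another ring. Visiting both shoulders of one ring requires distance at least $h+(\alpha-2h)=\alpha-h$. So every ring $i$ has a shoulder $y_i$ that is still uninspected at time $t$.

Consider the instance with damaged set $D\cup\{y_1,\dots,y_m\}$. The movements up to time $t$ are unchanged, and all trucks must return by $B=\alpha$. A route through $y_i$ and a gate of another ring has length at least $2h+1>\alpha$. Every truck has visited the front gate of its own ring, so $y_i$ must be served by truck $i$. It follows that no truck visits a gate of another ring. Thus truck $i$ visits $y_i$ and both gates of ring $i$.

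Let $z_i$ be the gate on the side opposite to $y_i$. The three distances among $v_0,y_i,z_i$ are $h$, $\frac12$ and $\alpha-h-\frac12$. They sum to $\alpha$, and each is realized by a unique arc of the ring. So truck $i$ must go once around its ring at full speed. In particular, it climbs until $t$, which proves the claim.

Lemma 11(ii) now gives makespan at least $\min\{\alpha,2t+1\}$, since $t<1$. Letting $t$ approach its upper limit yields

$$\sigma\ge\min\Big\{\alpha,\ 2+\frac1\alpha,\ \frac{3\alpha+1}{\alpha+1}\Big\}.$$

The third term is at least $\alpha$ if $\alpha\le1+\sqrt2$, and at least $2+1/\alpha$ otherwise. It can therefore be dropped.

**(c)** Take $R=\alpha/4\ge5/4$, with no further villages or edges. Each drone can fly two rings in unit time, so $\mathrm{OPT}\le1$. No summit is inspected before time $1/4$. Before time $3/4$, each drone inspects at most one summit and the trucks inspect none. Since $m>n$, Lemma 11 applies with $t_1=1/4$ and $t=3/4$. It gives makespan at least $5/2$.

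**(d)** Take $R=(\alpha-m-1)/4\ge5/4$. Divide the rings into $\min\{m,2n\}$ nonempty groups. Join the summits of each group by a path whose edges have length $1/m$.

One drone can visit the summits of two groups and all front gates within distance $4R+1+m=\alpha$. So $\mathrm{OPT}\le1$.

No summit is inspected before $t_1=R/\alpha$. Before $t=3R/\alpha$, each drone inspects summits of at most one group and the trucks inspect none. There are more than $n$ groups, so Lemma 11 gives makespan at least

$$\min\Big\{2R,\ 1+\frac{6R}\alpha,\ 2+\frac{2R}\alpha\Big\}=1+\frac{6R}\alpha=\frac52-\frac{3(m+1)}{2\alpha}.\qquad∎$$

#### 5.5.3 A lower bound for any online policy

The next lemma adapts the star argument of [1]. Leaves of a second length remove the need for $1/\alpha$ to be an integer.

**Lemma 12.** *If $n=qm$ for an integer $q$ and $\alpha q\le1$, then every policy has $\sigma\ge1+\alpha q$.*

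*Proof.* Take a star with $2n$ *ordinary* leaves at distance $\alpha/2$. If $\alpha q<1$, add $m$ damaged *filler* leaves at distance $(1-\alpha q)/2$. Declare damaged the first $n$ ordinary leaves that a drone reaches strictly before any truck, or all such leaves if there are fewer. Break ties arbitrarily. All other ordinary leaves are intact. Since the policy is deterministic, this defines a fixed instance.

Under full information, each truck takes $q$ ordinary leaves and one filler, if present, so that all damaged leaves are covered. Each drone takes one of the remaining leaves. Hence $\mathrm{OPT}\le1$.

If some drone of the policy visits two ordinary leaves, the makespan is at least $2\ge1+\alpha q$. Otherwise, every ordinary leaf that a drone reaches first is damaged, so the trucks visit all leaves. They then travel at least $2n\alpha+m(1-\alpha q)=m(1+\alpha q)$ in total, and the makespan is again at least $1+\alpha q$. ∎

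*Proof of Theorem 3.* (a) A policy that minimizes $\bar\omega$ is regretless, so it has $\sigma>2$ by Theorem 2(b). OPTIMISTIC finishes by $A+\Delta\le2\,\mathrm{OPT}$, so this policy does not minimize $\sigma$.

(b) Combine Theorem 1(a) with Lemmata 9, 10 and 12. ∎

## 6 Conclusions and future research directions

If vehicles can turn around on a road, a dispatcher can insist that drones never delay the operation and still stay within a factor of $4$ of the full-information optimum. For fast drones, the best factor approaches $2$ when there is at least one drone per truck. With fewer drones, it is asymptotically at least $5/2$. The conflict observed in [1] between two particular policies is also inherent in the problem: with one truck and one drone more than twice as fast, no deterministic regretless policy is $2$-competitive.

Several gaps remain. The best bound valid for all fleets and speeds lies between $5/2$ and $4$. For $m>2n$, the asymptotic ratio is only located between $5/2$ and $3-1/g$. For equal fleets, the coefficient of $1/\alpha$ lies between $1$ and $2$, and we do not know whether the three optimal ratios are compatible for $1<\alpha\le2$. Our analysis is purely theoretical, and a natural next step is to test SAFEGUARD on the coastal and mountain instances of [1].
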